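# Learning Odd Functions with the Neural Tangent Kernel for Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the residual branches of a bias-free ReLU network are scaled down quickly with depth, its neural tangent kernel (ResNTK) approaches that of a two-layer network, which cannot represent any nonlinear odd function. At every finite depth $L\ge2$, however, ResNTK represents all smooth functions. We ask how many samples it needs before odd functions are actually learned. For uniform inputs on $\mathbb S^{d-1}$, $d\ge3$, and a residual scale $\alpha$ with $\alpha^2L\ll1$, we prove that the transition occurs at $n\asymp(\alpha^2L)^{-(d-1)/d}$. We also determine the test error of ridgeless regression across the transition, up to a factor $1+o(1)$, uniformly over odd square-integrable targets. The formula involves two constants of a Poisson point process. It has the form predicted by the Gaussian model of kernel regression, but that model gives the wrong constant in every dimension $d\ge3$.

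## 1 Introduction

Residual networks (He et al., 2016) add the output of each block to its input, often after multiplying it by a scale $\alpha$ that decreases with the depth $L$. At infinite width their training reduces to kernel regression (Jacot et al., 2018) with a kernel known as ResNTK.

Belfer et al. (2021) established two properties of the bias-free ResNTK. First, at each depth $L\ge2$ its eigenvalues decay with frequency $k$ as $k^{-d}$, so its reproducing kernel Hilbert space (RKHS) contains the same functions as that of the Laplace kernel. Second, if $\alpha=L^{-\gamma}$ with $1/2<\gamma\le1$, the eigenvalues of the odd frequencies $k\ge3$ vanish as $L\to\infty$. The first property suggests that odd targets are learned, and the second that they are not. Neither says what a network of a given depth does with a given number of samples.

We answer this question. The relevant parameters are

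$$T=\frac{\alpha^2(L-1)}{1+\alpha^2},\qquad \rho=T\,n^{d/(d-1)}.$$

The kernel can fit the labels of an odd target in two ways. It can use the target itself, at a squared norm of order $1/T$. It can also use an even function that oscillates between nearly antipodal samples, at a squared norm of order $n^{d/(d-1)}$. The ratio of these costs is $\rho$. Our contributions are the following.

1. We derive the asymptotically exact test error as a function of $\rho$. For small $\rho$ the interpolant is worse than the zero predictor.
2. We show that a noiseless target with some smoothness and a nonlinear odd component is learned if and only if $\rho\to\infty$. For $\alpha=L^{-\gamma}$ this means $n\gg L^{(2\gamma-1)(d-1)/d}$. Neither a ridge nor early stopping lowers this threshold. Up to logarithmic factors, the effect of parity on the error ends at a second scale, $n\asymp T^{-(d-1)/2}$.
3. We prove that the standard Gaussian formula for kernel learning curves places the transition too late, by a constant factor.

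## 2 Previous work

Huang et al. (2020) and Tirer et al. (2020) derived ResNTK. Basri et al. (2019) and Bietti and Mairal (2019) showed that the two-layer kernel has no odd frequencies beyond the first, and Bietti and Bach (2021) showed that deeper fully connected networks restore them. The closest work to ours is Belfer et al. (2021), described above. Barzilai et al. (2023) extended the spectral analysis to convolutional residual networks.

Lai et al. (2023) obtained generalization rates for ResNTK at fixed depth. Yu et al. (2026) proved minimax rates for $\gamma>1/2$ and large depth. Their targets lie in interpolation spaces of the limiting kernel, whereas ours lie in its null space.

For interpolation in fixed dimension, Rakhlin and Zhai (2019), Haas et al. (2023) and Li et al. (2023) proved lower bounds on the error caused by noise. Full learning curves are predicted by a model that treats the eigenfunctions as Gaussian variables (Bordelon et al., 2020; Simon et al., 2023). Misiakiewicz and Saeed (2024) justified this prediction under concentration assumptions, which they verified on spheres of growing dimension. Tomasini et al. (2022) showed that it can fail near a decision boundary in low dimension. These results do not give the exact error in our setting, where the dimension is fixed, the ridge is zero, and the kernel degenerates as $n$ grows.

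Several of our tools come from earlier work. Eigenvalues were related to Taylor coefficients by Azevedo and Menegatto (2014) and Murray et al. (2023), and composed kernels to branching processes by Liang and Tran-Bach (2022). We also use the nearest-neighbor bump functions of Rakhlin and Zhai (2019), the error-doubling argument of Schaback (1999), and local Poisson approximation in the spirit of Penrose and Yukich (2003).

## 3 Preliminaries

Fix $d\ge3$ and write $p=d-1$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$ and on fixed exponents. The sphere carries its uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $f_k$ for the projection of $f$ on the spherical harmonics of frequency $k$, and $N_k$ for the dimension of that space. The subscripts $e$ and $o$ denote even and odd parts. The longer proofs are in the appendix.

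### 3.1 NTK for residual networks

The network has $L$ blocks of width $m$,

$$x\mapsto x+\alpha m^{-1/2}\,V_\ell\,\mathrm{ReLU}\big(\sqrt{2/m}\,W_\ell x\big),$$

between fixed linear input and output layers. Its weights are initialized as standard Gaussians, and it has no biases. Let

$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},\qquad g(u)=\kappa_1(u)-u .$$

Then $g'=\kappa_0-1$, and $g$ decreases from $1$ to $0$ on $[-1,1]$. The two-layer kernel is

$$r^{(1)}(u)=\tfrac12\big(\kappa_1(u)+u\kappa_0(u)\big)=\kappa_1(u)-\tfrac1{2\pi}\sqrt{1-u^2}. \tag{1}$$

Its odd part is $u/2$. Put $\beta=\alpha^2/(1+\alpha^2)$, so that $T=(L-1)\beta$. For unit vectors with $u=x^\top z$, the normalized infinite-width ResNTK is (Belfer et al., 2021, Appendix D)

$$r(u)=\frac1L\sum_{\ell=0}^{L-1}r^{(1)}(u_\ell)\prod_{i=\ell+1}^{L-1}\big(1+\beta g'(u_i)\big),\qquad u_0=u,\quad u_{\ell+1}=u_\ell+\beta g(u_\ell). \tag{2}$$

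We denote the eigenvalues of $r$ and $r^{(1)}$ by $\lambda_k$ and $\lambda_k^{(1)}$. The RKHS $\mathcal H$ of $r$ has norm $\|f\|_{\mathcal H}^2=\sum_k\|f_k\|^2/\lambda_k$.

Throughout, $T\le1/32$, and $L\ge2$ unless stated otherwise. This covers $\alpha=L^{-\gamma}$ for every $\gamma>1/2$ and all large $L$.

### 3.2 Ridgeless regression

We draw $n\ge2$ independent uniform inputs $X=(x_1,\dots,x_n)$ and observe $y_i=f(x_i)+\varepsilon_i$. Here $f\in L^2$, and the $\varepsilon_i$ are i.i.d., independent of $X$, with mean zero and variance $\sigma^2$. The typical spacing of the inputs is $h=n^{-1/p}$.

Let $Iy$ be the interpolant of least $\mathcal H$-norm, and $I_ey$ the even interpolant of least norm. For a function $F$ we abbreviate $I(F(X))$ to $IF$, and likewise for $I_e$. The test error is

$$\mathcal R=\mathbb E\|Iy-f\|^2 .$$

Finally, $\mathcal O$ denotes the closed span of the odd frequencies $k\ge3$, which is the null space of the two-layer kernel.

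## 4 Learning Curve of ResNTK

### 4.1 Odd eigenvalues of ResNTK

The first-order term of (2) in $T$ is $q=\frac12(g\,r^{(1)})'$. Up to a multiple of $u$, its odd part is

$$\frac{\arcsin u}{4\pi^2}\left(\frac{3-2u^2}{\sqrt{1-u^2}}+4u\arcsin u\right).$$

The kernel $q(x^\top z)$ is unbounded but integrable. Let $q_k$ be its eigenvalue at frequency $k$.

**Theorem 4.1.** *For even $k$ and for $k=1$, we have $\lambda_k\asymp(k+1)^{-d}$. For odd $k\ge3$,*

$$\lambda_k\asymp k^{-d}\min(1,Tk^2),\qquad \lambda_k=Tq_k\big(1+O((Tk^2)^{1/4})\big),\qquad q_k\asymp k^{2-d}.$$

Thus the odd eigenvalues are of smaller order than the even ones only below frequency $T^{-1/2}$.

### 4.2 Test error across the transition

We first define two constants. Let $\xi_0=0$, and let $\xi_1,\xi_2,\dots$ be the points of a Poisson process in $\mathbb R^p$, ordered by norm. Its intensity is $2/|\mathbb S^{d-1}|$, where $|\mathbb S^{d-1}|$ is the surface area. For finitely supported weights with $\sum_iw_i=0$, set

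$$Q(w)=-\frac1{2\pi}\sum_{i,j}w_iw_j|\xi_i-\xi_j|,\qquad v=\inf\{Q(w):w_0=1\}. \tag{3}$$

This is the error of predicting Lévy's Brownian motion at the origin from its values at the Poisson points. Appendix D shows that $v>0$ and that all minimizing sequences have the same coordinatewise limit $w^*$. Define

$$E_d=\mathbb E\,\frac1v,\qquad M_d=\mathbb E\sum_{i\ge0}(w_i^*)^2 .$$

The following is our main result.

**Theorem 4.2.** *We have $0<E_d<\infty$ and $1<M_d<\infty$. Fix $\eta\in(0,1]$ and suppose that $T\le n^{-2/p-\eta}$. Then for every $f\in\mathcal O$,*

$$\mathcal R=(1+o(1))\left[M_d\sum_{k\ge3\ \mathrm{odd}}\frac{\|f_k\|^2}{(1+E_d\,q_k\,\rho)^2}+(M_d-1)\sigma^2\right]. \tag{4}$$

*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $L,\alpha,f$ and $\sigma$. A linear component $f_1$ adds $M_d\|f_1\|^2/(1+E_dn^{d/p}\lambda_1)^2$ inside the brackets.*

The hypothesis reads $\rho\le n^{(d-2)/p-\eta}$, so for small $\eta$ it includes both sides of the transition. The estimate is multiplicative and remains informative when the error is small. For noiseless $f\in\mathcal O$ and $\rho\to0$, the error tends to $M_d\|f\|^2$, which exceeds that of the zero predictor.

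The proof uses two lemmas about the even part of the kernel. With $e_i$ the coordinate vectors, let

$$A=\big[r_e(x_i^\top x_j)\big]^{-1},\qquad \tau_n=\mathbb E\operatorname{tr}A,\qquad m_n=1+\mathbb E\sum_i\|I_ee_i\|^2 .$$

The matrix $A$ depends only on the lines $\{\pm x_i\}$. Given these lines, the values of an odd function have independent random signs. This symmetry takes the place of a Gaussian assumption.

**Lemma 4.3.** *There are numbers $R_k$ and $V$, independent of $f$ and $\sigma$, such that $\mathcal R=\sum_kR_k\|f_k\|^2+V\sigma^2$. If $T\le n^{-2/p-\eta}$, then for every odd $k$,*

$$\big|(1+\tau_n\lambda_k)\sqrt{R_k}-\sqrt{m_n}\big|\le Cn^{-\eta/5},\qquad \big|\sqrt{1+V}-\sqrt{m_n}\big|\le Cn^{-\eta/5}.$$

**Lemma 4.4.** *Along any sequence of kernels with $T=o(h^2)$, allowing $L=1$, we have $n^{-d/p}\tau_n\to E_d\in(0,\infty)$ and $m_n\to M_d\in(1,\infty)$.*

*Proof of Theorem 4.2.* The sequence in Lemma 4.4 is arbitrary, so its limits are uniform under our hypothesis. By Lemma 4.3, it remains to show that

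$$1+\tau_n\lambda_k=(1+o(1))(1+E_dq_k\rho)$$

uniformly over odd $k\ge3$. If $k\le1/h$, then $Tk^2\le n^{-\eta}$, and this follows from Theorem 4.1. If $k>1/h$, both $\tau_n\lambda_k$ and $q_k\rho$ are at most $CTh^{-d}k^{2-d}\le Cn^{-\eta}$. ∎

### 4.3 The sample threshold

At the cost of a logarithmic factor, we can drop the relation between $n$ and $T$.

**Theorem 4.5.** *Let $\sigma=0$ and $S(f)=\sum_k\|f_k\|^2/(1+n^{d/p}\lambda_k)^2$. Then $\mathcal R\le C(\log n)^3S(f)$ for every $f\in L^2$, and $\mathcal R\ge cS(f)$ for every odd $f$.*

**Corollary 4.6.** *Let $\sigma=0$, and let $L$ and $\alpha$ depend on $n$. Suppose that $f$ is not orthogonal to $\mathcal O$ and that $\sum_kk^{2s}\|f_k\|^2<\infty$ for some $s>0$. Then $\mathcal R\to0$ if and only if $\rho\to\infty$.*

*Proof.* By Lemma 4.3 the frequencies contribute separately. Necessity follows from the lower bound in Theorem 4.5, since $n^{d/p}\lambda_k\le C\rho$ for odd $k\ge3$.

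For sufficiency, the upper bound shows that the even and linear parts contribute at most a negative power of $n$. The same holds for the part in $\mathcal O$ when $\rho>n^{1/4}$, because $n^{d/p}\lambda_k\ge c\rho k^{-d}$. When $\rho\le n^{1/4}$, apply Theorem 4.2 with $\eta=1/4$ and dominated convergence. ∎

As an example, take a noiseless $f\in\mathcal O$ with $\|f_k\|^2\asymp k^{-2s-1}$ and $0<s<d-2$. Splitting $S(f)$ at $k=\min(\rho^{1/(d-2)},n^{1/p})$ gives three phases, up to the logarithmic factor:

| Sample size | Test error |
|---|---|
| $n\le T^{-p/d}$ | $1$ |
| $T^{-p/d}\le n\le T^{-p/2}$ | $(Tn^{d/p})^{-2s/(d-2)}$ |
| $n\ge T^{-p/2}$ | $n^{-2s/p}$ |

The last rate does not depend on the architecture. The exponent in the middle phase is steeper by a factor $d/(d-2)$, which lets the deep kernel catch up.

Regularization does not shorten the first phase.

**Proposition 4.7.** *Let $\tilde f$ be any estimator with $\|\tilde f\|_{\mathcal H}\le\|Iy\|_{\mathcal H}$. Its projection on $\mathcal O$ has expected squared $L^2$ norm at most $C\rho(\|f\|^2+\sigma^2)$.*

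This covers ridge regression and gradient flow from zero, even when the ridge or the stopping time is chosen from the data.

## 5 Comparison of ResNTK and Its Gaussian Model

The Gaussian model predicts that

$$\mathcal R\approx M\sum_k\frac{\|f_k\|^2}{(1+\lambda_k/\kappa)^2}+(M-1)\sigma^2,\qquad\text{where}\quad \sum_k\frac{N_k\lambda_k}{\lambda_k+\kappa}=n, \tag{5}$$

and $M$ does not depend on the target (see Misiakiewicz and Saeed, 2024). For even $k$, the product $k^d\lambda_k^{(1)}$ has a positive limit (Bietti and Mairal, 2019). A Riemann sum therefore gives a constant $E_d^{\rm G}>0$ such that

$$\mathcal N(z):=\sum_{k\ \mathrm{even}}\frac{N_k\lambda_k^{(1)}}{\lambda_k^{(1)}+z}\sim(E_d^{\rm G}z)^{-p/d}\qquad(z\to0). \tag{6}$$

**Theorem 5.1.** *Under the hypothesis of Theorem 4.2, $1/\kappa\sim E_d^{\rm G}n^{d/p}$. For every $d\ge3$, we have $E_d>E_d^{\rm G}$.*

Hence (5) has the form of (4), with $E_d^{\rm G}$ in place of $E_d$. No choice of $M$ makes the two curves agree. The Gaussian model overestimates the sample size at each stage of the transition by the factor $(E_d/E_d^{\rm G})^{p/d}>1$.

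## 6 Conclusion

The parity bias of deep ResNTK delays the learning of odd functions until $n\asymp T^{-(d-1)/d}$. Around that sample size the kernel converges uniformly to the two-layer kernel, yet the two predictors have different limiting errors.

Our analysis concerns infinite width and uniform inputs, and it does not give $E_d$ or $M_d$ in closed form. It also leaves open the circle, where the inverse nearest-neighbor distance has infinite mean.

## References

Arcangéli, R., López de Silanes, M. C., and Torrens, J. J. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 2007.

Azevedo, D. and Menegatto, V. A. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory* 177, 2014.

Barzilai, D., Geifman, A., Galun, M., and Basri, R. A kernel perspective of skip connections in convolutional networks. *ICLR*, 2023.

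Basri, R., Jacobs, D., Kasten, Y., and Kritchman, S. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

Belfer, Y., Geifman, A., Galun, M., and Basri, R. Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093, 2021. Journal version: *JMLR* 25(184), 2024.

Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

Bietti, A. and Mairal, J. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

Bordelon, B., Canatar, A., and Pehlevan, C. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. *CVPR*, 2016.

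Huang, K., Wang, Y., Tao, M., and Zhao, T. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. *NeurIPS*, 2020.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Lai, J., Yu, Z., Tian, S., and Lin, Q. Generalization ability of wide residual networks. arXiv:2305.18506, 2023.

Li, Y., Zhang, H., and Lin, Q. Kernel interpolation generalizes poorly. arXiv:2303.15809, 2023.

Liang, T. and Tran-Bach, H. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 2022.

Misiakiewicz, T. and Saeed, B. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

Murray, M., Jin, H., Bowman, B., and Montúfar, G. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.

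Penrose, M. D. and Yukich, J. E. Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13, 2003.

Rakhlin, A. and Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

Schaback, R. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68, 1999.

Simon, J. B., Dickens, M., Karkada, D., and DeWeese, M. R. The eigenlearning framework. *TMLR*, 2023.

Tirer, T., Bruna, J., and Giryes, R. Kernel-based smoothness analysis of residual networks. arXiv:2009.10008, 2020.

Tomasini, U. M., Sclocchi, A., and Wyart, M. Failure and success of the spectral bias prediction for kernel ridge regression: The case of low-dimensional data. arXiv:2202.03348, 2022.

Yu, Z., Chen, G., Lai, J., Li, B., and Tian, S. Branch scaling manifests as implicit architectural regularization for improving generalization in overparameterized ResNets. *ICML*, 2026. arXiv:2403.04545.

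# Appendix

## A Eigenvalues of ResNTK

Write $[F]_j$ for the coefficient of $u^j$ in $F$. The functions $\kappa_0$, $\kappa_1$, $r^{(1)}$, $u_\ell$, $1+\beta g'(u_\ell)$ and $r$ all have nonnegative coefficients summing to one. For $m\ge1$, call $\sum_{m\le j+1<2m}|[F]_j|$ the *$m$-th block* of $F$. The estimates of this appendix also hold for $L=1$.

**Lemma A.1.** *Let $\mu_k(j)$ be the eigenvalue of $(x^\top z)^j$ at frequency $k$.*

1. *If $j\ge(k+1)^2$ and $j\equiv k\pmod 2$, then $\mu_k(j)\ge cj^{-p/2}$.*
2. *If the blocks of $F$ are at most $Bm^a$, with $|a|<1$, then $\sum_j|[F]_j|\mu_k(j)\le CB(k+1)^{2a-p}$.*

*Proof.* The Funk–Hecke and Rodrigues formulas give

$$\mu_k(j)=\frac{\Gamma(d/2)\,j!}{2^j\,\big(\frac{j-k}2\big)!\;\Gamma\big(\frac{j+k+d}2\big)}$$

when $j-k$ is even and nonnegative, and zero otherwise. For $k\in\{0,1\}$ the nonzero values are $\asymp(j+1)^{-p/2}$. Moreover,

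$$e^{-\frac{2i+d}{j-i}}\le\frac{\mu_{i+2}(j)}{\mu_i(j)}=\frac{j-i}{j+i+d}\le e^{-\frac{2i+d}{2j+d}} .$$

Multiplying these ratios proves the first claim. With $z=(j+1)/(k+1)^2$, it also gives

$$\mu_k(j)\le C(k+1)^{-p}z^{-p/2}e^{-c/z}\le C(k+1)^{-p}\min(z,1/z),$$

since $p\ge2$. Summing over dyadic blocks proves the second claim. ∎

### A.1 Upper bounds and expansion in $T$

For $u\in[0,1]$ we have $u_\ell\ge u$. Monotonicity and Bernoulli's inequality then give $r(u)\ge r^{(1)}(u)(1+Tg'(u))$, and so

$$1-r(u)\le C\sqrt{1-u}. \tag{7}$$

Taking $u=1-1/m$ yields $\sum_{j\ge m}[r]_j\le Cm^{-1/2}$. By Lemma A.1, $\lambda_k\le C(k+1)^{-d}$.

**Lemma A.2.** *The blocks of $q$ are at most $Cm^{1/2}$. Those of $\tilde r=r-r^{(1)}-Tq$ are at most $C\min(T^2m^{3/2},Tm^{1/2})$. Furthermore,*

$$\sum_j\big|[r-r^{(1)}]_j\big|\le C\sqrt T. \tag{8}$$

*Proof.* We use the submultiplicative norm $\|F\|_t=\sum_j|[F]_j|(1-t)^j$ for $0<t\le1/2$. Both $g(u_i)$ and $g'(u_i)$ have norm at most $2$. At the point $1-t/2$, the first derivatives of $\kappa_0$ and $r^{(1)}$ are $O(t^{-1/2})$, and the second derivative of $r^{(1)}$ is $O(t^{-3/2})$. In particular, $\|q\|_t\le Ct^{-1/2}$.

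Now let $t\ge4T$. Then $D=u_\ell-u=\beta\sum_{i<\ell}g(u_i)$ has norm at most $2T\le t/2$. For $F$ with nonnegative coefficients, the binomial theorem gives

$$\|F(u+D)-F\|_t\le\|D\|_tF'(1-t/2),$$

$$\|F(u+D)-F-F'D\|_t\le\tfrac12\|D\|_t^2F''(1-t/2).$$

The first bound, applied to $\kappa_1$, shows that $D=\ell\beta g+O(T^2)$. Applying the bounds to $r^{(1)}$ and $\kappa_0$, we obtain in this norm

$$r^{(1)}(u_\ell)=r^{(1)}+\ell\beta\,g\,(r^{(1)})'+O(T^2t^{-3/2}),$$

$$\prod_{i=\ell+1}^{L-1}(1+\beta g'(u_i))=1+(L-1-\ell)\beta g'+O(T^2t^{-1/2}).$$

Multiplying and averaging over $\ell$ yields $\|\tilde r\|_t\le CT^2t^{-3/2}$.

Take $t=1/(2m)$. We get $\sum_{j<2m}|[q]_j|\le Cm^{1/2}$ for all $m$, and $\sum_{j<2m}|[\tilde r]_j|\le CT^2m^{3/2}$ for $m\le1/(8T)$. For larger $m$, the tail bound following (7), applied to $r$ and $r^{(1)}$, bounds the block of $\tilde r$ by $Cm^{-1/2}+CTm^{1/2}\le CTm^{1/2}$. Splitting the sum in (8) at $1/(8T)$ proves the last claim. ∎

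The bound on $\|q\|_t$ justifies integrating its series termwise. Since $\min(T^2m^{3/2},Tm^{1/2})\le T^{5/4}m^{3/4}$, Lemma A.1 gives

$$|\lambda_k-\lambda_k^{(1)}|\le CT(k+1)^{2-d},\qquad |\lambda_k-\lambda_k^{(1)}-Tq_k|\le CT^{5/4}(k+1)^{5/2-d}. \tag{9}$$

Each kernel $(x^\top z)^j$ has trace one, so (8) also implies

$$\sum_kN_k|\lambda_k-\lambda_k^{(1)}|\le C\sqrt T. \tag{10}$$

### A.2 Lower bounds

*Proof of Theorem 4.1.* Each product in (2) has constant term at least $1-T$. By (1), $[r^{(1)}]_j\ge cj^{-3/2}$ for even $j\ge2$. Thus, coefficientwise,

$$r\ge\frac cL\sum_{\ell=0}^{L-1}\ \sum_{j\ge2\ \mathrm{even}}j^{-3/2}u_\ell^{\,j}. \tag{11}$$

The series $u_\ell^{\,j}$ is the generating function of a sum $S_j$ of $j$ i.i.d. nonnegative integer variables. Each has mean $u_\ell'(1)=1$ and vanishes with probability $u_\ell(0)\le T$. Hence $\mathbb E|S_1-1|\le2T$, and Markov's inequality gives

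$$\mathbb P(|S_j-j|>j/2)\le4T.$$

For even $j$, the sum $S_j$ is even with probability $\frac12(1+u_\ell(-1)^j)\ge\frac12$. If also $\ell\ge(L-1)/2$, then $-1+T/(2\pi)\le u_\ell(-1)<0$, because $1/\pi\le g\le1$ on $[-1,0]$. In that case $S_j$ is odd with probability at least $\frac14\min(1,jT/(2\pi))$. This is at least $8T$ when $j\ge256$.

Restrict (11) to $j\in[J,2J]$ with $J=256(k+1)^2$, and to outcomes $S_j\in[j/2,3j/2]$ with the parity of $k$. Lemma A.1 gives $\lambda_k\ge cJ^{-d/2}$ for even $k$, and $\lambda_k\ge cJ^{-d/2}\min(1,JT)$ for odd $k$. In addition, $\lambda_1\ge[r]_1/d\ge(1-T)/(2d)$.

The upper bounds follow from Section A.1, since $\lambda_k^{(1)}=0$ for odd $k\ge3$. Letting $T\to0$ in (9) shows that $\lambda_k/T\to q_k$ for these $k$. Therefore $q_k\asymp k^{2-d}$, and (9) gives the stated relative error. ∎

## B The even kernel matrix

The results of this appendix also allow $L=1$. Fix an integer $\nu$ with $2\nu-1\ge d^2$, and regard $\iota(x)=xx^\top/\sqrt2$ as a point of $\mathbb R^{2\nu-1}$. Then

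$$|\iota(x)-\iota(z)|=\sqrt{1-(x^\top z)^2},\qquad|\iota(x)|=1/\sqrt2 .$$

In this space $|\xi|$ is a positive multiple of $\int(1-\cos\omega^\top\xi)|\omega|^{-2\nu}d\omega$. Hence, for any points and zero-sum weights, the form $Q$ of (3) is a multiple of $\int|\sum_jw_je^{\mathrm i\omega^\top\xi_j}|^2|\omega|^{-2\nu}d\omega$. By Plancherel's theorem, a suitable multiple $\|G\|_*$ of $\|\nabla^\nu G\|_{L^2}$ satisfies

$$Q(w)^{1/2}=\sup_{0\ne G\in C_c^\infty}\frac{\sum_iw_iG(\xi_i)}{\|G\|_*}. \tag{12}$$

Note that $\|G(\cdot/R)\|_*^2=\|G\|_*^2/R$, and that squared norms add over disjoint supports. Fix a smooth function $0\le\chi\le1$ that equals one near the origin and is supported in the open ball of radius $1/2$.

**Lemma B.1.** *If $G\in C_c^\infty$ and $G(0)=0$, then $F=G\circ\iota$ satisfies*

$$\sum_{k\ \mathrm{even}}\|F_k\|^2/\lambda_k^{(1)}\le\|G\|_*^2,\qquad\|F\|_{\mathcal H}\le C\|G\|_* .$$

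*Proof.* Place arbitrary weights $w_i$ at points $\iota(z_i)$, and the weight $-\sum_iw_i$ at the origin. Then $Q=\sum_{i,j}w_iw_jr^*(z_i^\top z_j)$, where $r^*(u)=\frac1{2\pi}(\sqrt2-\sqrt{1-u^2})$. By (12), $F$ has norm at most $\|G\|_*$ in the RKHS of $r^*$.

The difference $r^{(1)}-r^*=\kappa_1-\sqrt2/(2\pi)$ has nonnegative coefficients, which proves the first bound. The second follows because $\lambda_k\asymp\lambda_k^{(1)}$ for even $k$. ∎

Let $\delta_i=\min_{j\ne i}|\iota(x_i)-\iota(x_j)|$. By rotation invariance, $\delta_i$ is independent of $x_i$. The measure of spherical caps gives $\mathbb P(\delta_i\le th)\le Ct^p$ and $\mathbb P(\delta_i>th)\le e^{-ct^p}$. Therefore

$$\mathbb E(\delta_i/h)^s\asymp1\qquad\text{for every fixed }s>-p. \tag{13}$$

Put $B_{ij}=\sqrt{\delta_i\delta_j}\,A_{ij}$ and $W_{j,a}=\sum_iB_{ij}^2(h/\delta_i)^a$.

**Lemma B.2.** *Almost surely $A$ exists, $A\preceq C\operatorname{diag}(1/\delta_i)$, and $A_{ii}\asymp1/\delta_i$. In particular, $\tau_n\asymp n^{d/p}$. If $a>0$ and $1\le s<2/a$, then $\mathbb EW_{j,a}^s\le C$.*

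*Proof.* The even function

$$b_y(x)=\sum_iy_i\,\chi\big((\iota(x)-\iota(x_i))/\delta_i\big) \tag{14}$$

interpolates $y$. Its bumps have disjoint supports that avoid the origin. By Lemma B.1, every $y$ therefore has an even interpolant in $\mathcal H$, so $A$ exists, and

$$y^\top Ay=\|I_ey\|_{\mathcal H}^2\le\|b_y\|_{\mathcal H}^2\le C\sum_iy_i^2/\delta_i .$$

Conversely, $1/A_{ii}=\min\{w^\top A^{-1}w:w_i=1\}$. Take $w=e_i-e_j$, where $j$ attains $\delta_i$. Then (7) gives $1/A_{ii}\le2(1-r(|x_i^\top x_j|))\le C\delta_i$.

The matrix $B$ has bounded operator norm, so its rows and columns have bounded Euclidean norms. By Jensen's inequality and exchangeability,

$$\mathbb EW_{j,a}^s\le C\,\mathbb EW_{j,as}=\frac Cn\,\mathbb E\sum_i(h/\delta_i)^{as}\sum_jB_{ij}^2\le C,$$

where we used (13) and $as<2\le p$. ∎

**Lemma B.3.** *Let $\phi,\psi$ be odd maps from the sphere to separable Hilbert spaces, with $|\phi|\le\Phi$ and $|\psi|\le1$. Let $Z=\sum_{i,j}A_{ij}\,\phi(x_i)\otimes\psi(x_j)$. Then $\mathbb EZ=\tau_n\int\phi\otimes\psi$, and for $1<s<2$,*

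$$\big(\mathbb E|Z-\mathbb EZ|^s\big)^{1/s}\le C\Phi\,n^{1/s}/h .$$

*Proof.* Let $\mathbb E_\pm$ denote expectation over the signs of the $x_i$, given their lines. It removes the terms with $i\ne j$. Rotation invariance gives $\mathbb E[A_{ii}\mid x_i]=\tau_n/n$, and the formula for the mean follows.

Let $Z^{(j)}$ be the same statistic for the sample without $x_j$. Block inversion gives

$$Z-Z^{(j)}=\frac1{A_{jj}}\Big(\sum_iA_{ij}\phi(x_i)\Big)\otimes\Big(\sum_iA_{ij}\psi(x_i)\Big).$$

Vectors in a Hilbert space satisfy $\mathbb E_\pm|\sum_i\pm a_i|^4\le3(\sum_i|a_i|^2)^2$. With Cauchy–Schwarz, this yields

$$\big(\mathbb E_\pm|Z-Z^{(j)}|^2\big)^{1/2}\le\sqrt3\,\Phi\,\frac{\sum_iA_{ij}^2}{A_{jj}}\le\frac{C\Phi}h\,W_{j,1}.$$

By Lemma B.2, $\mathbb E|Z-Z^{(j)}|^s\le C(\Phi/h)^s$.

Let $\mathbb E_j$ denote conditioning on $x_1,\dots,x_j$. The martingale differences of $Z$ are $D_j=(\mathbb E_j-\mathbb E_{j-1})(Z-Z^{(j)})$. Burkholder's inequality in Hilbert space gives

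$$\mathbb E\Big|\sum_jD_j\Big|^s\le C\,\mathbb E\Big(\sum_j|D_j|^2\Big)^{s/2}\le C\sum_j\mathbb E|D_j|^s\le Cn(\Phi/h)^s .\qquad∎$$

**Lemma B.4.** *There is a random variable $\zeta\ge1$, with $(\mathbb E\zeta^s)^{1/s}\le C(\log n)^{3/2}$ for each fixed $s\ge1$, such that every $G\in\mathcal H$ vanishing on $X$ satisfies $\|G\|^2\le\zeta h^d\|G\|_{\mathcal H}^2$.*

*Proof.* We use the sampling inequality of Arcangéli et al. (2007). On a bounded Lipschitz domain in $\mathbb R^p$, and for real $a>p/2$, a function $G\in H^a$ that vanishes on a finite set of sufficiently small covering radius $\mathfrak h$ satisfies $\|G\|_{L^2}\le C\mathfrak h^a\|G\|_{H^a}$.

Apply this with $a=d/2$ in stereographic coordinates on two hemispheres. Since $\lambda_k\le C(k+1)^{-d}$, we obtain $\|G\|^2\le C\mathfrak h^d\|G\|_{\mathcal H}^2$, where $\mathfrak h$ is the covering radius of $X$ on the sphere. If $\mathfrak h$ is not small, this bound follows from $\|G\|\le\|G\|_{\mathcal H}$.

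Take $\zeta=1+C(\mathfrak h/h)^d$. A union bound over a net gives $\mathbb P(\mathfrak h>t)\le Ct^{-p}e^{-cnt^p}$. The moment bound follows because $d/p\le3/2$. ∎

## C Test error of ResNTK

Lemma B.2 and the independence of $\delta_i$ and $y_i$ give

$$\mathbb E\|Iy\|^2\le\mathbb E\|Iy\|_{\mathcal H}^2\le\mathbb E\,y^\top Ay\le Cn^{d/p}(\|f\|^2+\sigma^2). \tag{15}$$

Since $\lambda_k\le CT$ for odd $k\ge3$, this proves **Proposition 4.7**.

### C.1 Proof of Lemma 4.3

By (15), the noiseless error is a bounded quadratic form in $f$. It is invariant under orthogonal transformations, so by Schur's lemma it equals $\sum_kR_k\|f_k\|^2$. The noise adds $V\sigma^2$, where $V=\mathbb E\sum_i\|Ie_i\|^2$.

**An approximate interpolant.** Fix an odd $k$, and let $\theta=1/(1+\tau_n\lambda_k)$. Let $Y$ range over an orthonormal basis of frequency $k$, so that $\sum_YY(x)^2=N_k$. Define

$$F_Y=(1-\theta)Y+\theta I_eY,\qquad G_Y=F_Y-IY .$$

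The function $F_Y$ interpolates $Y$, and $F_Y-Y=\theta(I_eY-Y)$. Even and odd functions are orthogonal, and averaging over signs removes the cross terms in $\|I_eY\|^2$. Hence

$$\frac1{N_k}\sum_Y\mathbb E\|F_Y-Y\|^2=\theta^2m_n .$$

Set $U^2=\theta^{-2}N_k^{-1}\sum_Y\|G_Y\|^2$. By the triangle inequality, the first estimate of the lemma follows once we show that $\|U\|_{L^2(\mathbb P)}\le Cn^{-\eta/5}$.

**The remainder.** The function $G=G_Y$ vanishes on $X$. It is therefore $\mathcal H$-orthogonal to $IY$, and $G_e(X)=-G_o(X)$. Using $(1-\theta)/\lambda_k=\theta\tau_n$, we get

$$\|G\|_{\mathcal H}^2=\langle F_Y,G\rangle_{\mathcal H}=\theta\big(\tau_n\langle Y,G_o\rangle-G_o(X)^\top A\,Y(X)\big). \tag{16}$$

Let $\phi(x)\in\ell^2$ list an orthonormal basis of all odd harmonics. Give those of frequency one the weight $h^{d/2}$, and those of frequency $l\ge3$ the weight $\sqrt{\lambda_l}$. By (10),

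$$|\phi(x)|^2\le dh^d+C\sqrt T\le Chn^{-\eta/2}=:\Phi^2 .$$

We can write $G_o(x)=a^\top\phi(x)$. Lemma B.4 gives

$$|a|^2\le h^{-d}\|G\|^2+\|G\|_{\mathcal H}^2\le2\zeta\|G\|_{\mathcal H}^2 .$$

Let $\Lambda_Y=\sum_{i,j}A_{ij}\phi(x_i)Y(x_j)-\tau_n\int\phi Y$. Then (16) implies $\|G\|_{\mathcal H}\le\theta\sqrt{2\zeta}\,|\Lambda_Y|$. Applying Lemma B.4 again and summing over $Y$, we find

$$U\le\sqrt2\,\zeta h^{d/2}|Z-\mathbb EZ|,$$

where $Z$ is the statistic of Lemma B.3 with $\psi=(Y/\sqrt{N_k})_Y$. Since $|\psi|=1$, the resulting bound is uniform in $k$.

For $1<s<2$, use Lemma B.3 with an exponent in $(s,2)$, followed by Hölder's inequality. As $h^{d/2-1}n^{1/2}=h^{-1/2}$, this gives

$$\|U\|_{L^s(\mathbb P)}\le Cn^{1/s-1/2-\eta/4}. \tag{17}$$

We also have the crude bound

$$\|G\|^2\le\|G\|_{\mathcal H}^2\le\|F_Y\|_{\mathcal H}^2=\theta^2\big(\lambda_k\tau_n^2+Y(X)^\top A\,Y(X)\big). \tag{18}$$

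Thus $U^2\le\tau_n^2+C\sum_i1/\delta_i$, and (13) gives $\|U\|_{L^3(\mathbb P)}\le Cn^{3/2}$. Interpolate between this bound and (17). As $s\uparrow2$, the exponent of $n$ in the resulting $L^2$ bound tends to $-\eta/4$. Taking $s$ close enough to $2$ proves the first estimate.

**The noise.** Let $x_0$ be an independent uniform point, and put $w_0=1$ and $w_i=-(Ie_i)(x_0)$. By the addition theorem,

$$R_k=\mathbb E\sum_{i,j=0}^nw_iw_jP_k(x_i^\top x_j),$$

where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. We have $|P_k|\le1$, and $P_k\to0$ on $(-1,1)$ because $d\ge3$. Also $\mathbb Ew_i^2\le\mathbb EA_{ii}<\infty$ for $i\ge1$. With $n$ fixed, dominated convergence gives $R_k\to1+V$. Since $\lambda_k\to0$, the second estimate follows from the first. ∎

### C.2 Proof of Theorem 4.5

For odd $k$, use (18) and the identity $\mathbb E\,Y(X)^\top AY(X)=\tau_n$ from Lemma B.3:

$$\mathbb E\langle IY,Y\rangle=\lambda_k\mathbb E\|IY\|_{\mathcal H}^2\le\lambda_k\mathbb E\|F_Y\|_{\mathcal H}^2=1-\theta .$$

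Hence $R_k\ge(\mathbb E\langle Y-IY,Y\rangle)^2\ge\theta^2$, which is the lower bound.

For any $k$, the error $G=Y-IY$ satisfies $\|G\|_{\mathcal H}^2=\langle G,Y\rangle_{\mathcal H}\le\|G\|/\lambda_k$. Lemma B.4 then gives $\|G\|\le\zeta h^d/\lambda_k$, so

$$R_k\le C(\log n)^3\,(n^{d/p}\lambda_k)^{-2}.$$

Next apply Lemma B.4 to $Iy-b_y$, with $b_y$ from (14):

$$\|Iy\|^2\le2\|b_y\|^2+2\zeta h^d\|b_y\|_{\mathcal H}^2\le C\sum_iy_i^2\big(\delta_i^p+\zeta h^d/\delta_i\big).$$

Take $y=Y(X)$ and average over the basis. By (13) and Hölder's inequality, $R_k\le C(\log n)^{3/2}$. The two estimates together give the upper bound. ∎

## D The Poisson limit

Embed the Poisson points isometrically in $\mathbb R^{2\nu-1}$, and let $\delta_i^\infty$ be their nearest-neighbor distances. Testing (12) on $\sum_i\delta_i^\infty w_i\,\chi((\xi-\xi_i)/\delta_i^\infty)$ gives

$$Q(w)\ge c\sum_i\delta_i^\infty w_i^2 .$$

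Together with the choice $w=e_0-e_1$, this shows that $v\asymp|\xi_1|$. In particular, $v$ is positive and nonconstant. By the parallelogram law, minimizing sequences in (3) are Cauchy for $Q$. They therefore converge to a common limit $w^*$ in the space $\ell^2$ with weights $\delta_i^\infty$.

Write $\chi_R=\chi(\cdot/R)$. If $w^*$ were $e_0$, then (12) would give $1\le\sqrt v\,\|\chi_R\|_*$ for every $R$. This fails as $R\to\infty$, so $M_d>1$.

**Lemma D.1.** *Almost surely, for every $\epsilon>0$ there is $G\in C_c^\infty$ with $G(\xi_i)=\mathbf 1_{i=0}$ for all $i$ and $\|G\|_*^2\le1/v+\epsilon$.*

*Proof.* Let $\dot H$ be the completion of $\{G-G(0):G\in C_c^\infty\}$ under $\|\cdot\|_*$. By (12), its elements are continuous functions satisfying $|F(\xi)|\le C|\xi|^{1/2}\|F\|_*$.

Zero-sum weights act on $\dot H$ as functionals of norm $Q(w)^{1/2}$, and $w_0^2\le Q(w)/v$. The Riesz theorem thus provides $F^*\in\dot H$ with $\|F^*\|_*^2\le1/v$ and $\sum_iw_iF^*(\xi_i)=w_0$ for all such $w$. Hence $1+F^*$ has the required values.

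We claim that $\|\chi_RF\|_*\le C\|F\|_*$ on $\dot H$. For $R=1$ this follows from Leibniz's rule and the inequality $\|F\|_{H^\nu}\le C(\|F\|_{L^2}+\|\nabla^\nu F\|_{L^2})$ on the unit ball. Scaling gives the claim for all $R$.

For $F=G-G(0)$ and large $R$, the difference $\chi_RF-F=G(0)(1-\chi_R)$ has norm tending to zero. By density, $\chi_RF\to F$ for every $F\in\dot H$. Thus $\chi_R(1+F^*)$ has compact support and the required values, and its norm tends to $\|F^*\|_*$.

Mollifying this function changes only finitely many of those values, by arbitrarily small amounts. We restore them by adding small multiples of bumps. ∎

*Proof of Lemma 4.4.* Index the sample from $0$, and fix $x_0$ by rotation invariance. Put $\xi_i^n=(\iota(x_i)-\iota(x_0))/h$, relabeled in order of norm. The map $\iota$ is two-to-one, and its differential is an isometry on tangent spaces. These points therefore converge in law to the Poisson points of Section 4.2. By Skorokhod's theorem, we may assume that almost surely $\xi_i^n\to\xi_i$ for every $i$. Then also $\delta_i/h\to\delta_i^\infty$.

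Let $Q_n(w)=h^{-1}w^\top A^{-1}w$. Its minimum subject to $w_0=1$ is $v_n=1/(hA_{00})$, attained at $w^n=Ae_0/A_{00}$.

**Upper limit of $v_n$.** By (1) and (8),

$$r_e(u)=\tfrac12-\tfrac1{2\pi}\sqrt{1-u^2}+O(1-u^2)+O(\sqrt T).$$

Since $\sqrt T=o(h)$, we have $Q_n(w)\to Q(w)$ for finitely supported zero-sum $w$. Hence $\limsup v_n\le v$.

**Lower limit of $v_n$.** Take $G$ from Lemma D.1. Adding finitely many bumps whose coefficients tend to zero, we obtain $G^n$ with $G^n(\xi_i^n)=\mathbf 1_{i=0}$ for all $i$. These functions are supported in a fixed ball and converge to $G$ with all derivatives.

The even function $F^n(x)=G^n((\iota(x)-\iota(x_0))/h)$ interpolates $e_0$, so $A_{00}\le\|F^n\|_{\mathcal H}^2$. Fix $R\ge1$. For even $k\le R/h$, (9) gives $\lambda_k^{(1)}/\lambda_k=1+o(1)$ uniformly. By Lemma B.1, these frequencies contribute at most $(\|G\|_*^2+o(1))/h$ to the squared norm.

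For the remaining frequencies, let $\Delta$ be the spherical Laplacian. The support of $F^n$ has measure at most $C_Gh^p$, and $|\Delta^dF^n|\le C_Gh^{-2d}$. Their contribution is thus at most

$$C\sum_{k>R/h}k^d\|F^n_k\|^2\le C(h/R)^{3d}\|\Delta^dF^n\|^2\le C_GR^{-3d}/h .$$

Letting $n\to\infty$, then $R\to\infty$ and $\epsilon\to0$, we get $\limsup1/v_n\le1/v$. Therefore $v_n\to v$ almost surely.

By Lemma B.2, $v_n\asymp\delta_0/h$. So (13) makes $1/v_n$ and $\log v_n$ uniformly integrable, and

$$n^{-d/p}\tau_n=\mathbb E\frac1{v_n}\to E_d\in(0,\infty),\qquad \mathbb E\log v_n\to\mathbb E\log v. \tag{19}$$

**The weights.** For any $w$ admissible in (3) with $w_0=1$, Lemma B.2 and the minimality of $w^n$ give

$$c\sum_i\frac{\delta_i}h(w_i^n-w_i)^2\le Q_n(w^n-w)=Q_n(w)-v_n\to Q(w)-v .$$

Take $w$ along a minimizing sequence. For every $\epsilon>0$ we obtain, almost surely,

$$\sum_i\min\Big(1,\frac{\delta_i}{\epsilon h}\Big)(w_i^n)^2\to\sum_i\min\Big(1,\frac{\delta_i^\infty}\epsilon\Big)(w_i^*)^2. \tag{20}$$

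Moreover, $(w_i^n)^2\le CB_{0i}^2\,\delta_0/\delta_i$. It follows that

$$\sum_i(w_i^n)^2\le C\frac{\delta_0}hW_{0,1},\qquad \sum_{i:\,\delta_i<\epsilon h}(w_i^n)^2\le C\epsilon^{1/4}\frac{\delta_0}hW_{0,5/4}.$$

By Lemma B.2, (13) and Hölder's inequality, the first sum is bounded in $L^{5/4}(\mathbb P)$, and the second has mean at most $C\epsilon^{1/4}$. We may therefore take expectations in (20) and let $\epsilon\to0$. This gives $\mathbb E\sum_i(w_i^n)^2\to M_d<\infty$.

Finally, for $i\ge1$, the number $-w_i^n$ is the value at $x_0$ of the even interpolant of $e_i$ on the other $n-1$ points. Thus $\mathbb E\sum_i(w_i^n)^2=m_{n-1}$. Since the sequence of kernels was arbitrary, shifting the index completes the proof. ∎

## E Proof of Theorem 5.1

By (10), the sum $\sum_kN_k\lambda_k/(\lambda_k+z)$ differs from $\mathcal N(z)$ by at most $d+C\sqrt T/z$. For $z\asymp h^d$ this is $o(n)$. Monotonicity and (6) give $1/\kappa\sim E_d^{\rm G}n^{d/p}$.

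For the strict inequality, let $K_n$ be the Gram matrix of $r_e^{(1)}$ on $n$ uniform points. The ratio $\det K_j/\det K_{j-1}$ has the law of $j^{-1/p}v_j$. By (19) and Stirling's formula,

$$\frac1n\mathbb E\log\det K_n=-\frac{\log n-1}p+\mathbb E\log v+o(1). \tag{21}$$

By the Cauchy–Binet formula and orthonormality, $\mathbb E\det K_n/n!$ is the $n$-th elementary symmetric function of the eigenvalues of $r_e^{(1)}$, counted with multiplicity. Hence for every $z>0$,

$$\mathbb E\det K_n\le n!\,z^n\prod_{k\ \mathrm{even}}\big(1+\lambda_k^{(1)}/z\big)^{N_k}=n!\,z^n\exp\int_z^\infty\mathcal N(t)\frac{dt}t .$$

Choose $1/z=E_d^{\rm G}n^{d/p}$. By (6), the integral is $(d/p+o(1))n$. Therefore

$$\frac1n\log\mathbb E\det K_n\le-\frac{\log n-1}p-\log E_d^{\rm G}+o(1).$$

Since $\mathbb E\log\det K_n\le\log\mathbb E\det K_n$, comparison with (21) yields $-\mathbb E\log v\ge\log E_d^{\rm G}$. As $v$ is nonconstant, Jensen's inequality is strict in

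$$E_d=\mathbb E\frac1v>e^{-\mathbb E\log v}\ge E_d^{\rm G}.\qquad∎$$
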